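\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cL}{\mathcal L}
\newcommand{\N}{\mathbb N}

\title{\bf The Gauss--Kuzmin problem for the\\ beta-hypergeometric continued fraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small {\bf Abstract:} The beta-hypergeometric distribution is the law
of a continued fraction whose independent partial numerators have alternately
the distributions $\beta^{(2)}_{b,a}$ and $\beta^{(2)}_{b,a'}$. We diagonalize
the transfer operator of this fraction for all $a,a',b>0$ and every real moment
order $s<\min(a,a')$, by means of a commuting birth and death operator. The
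eigenvalues are the values of an explicit entire function at the zeros of
another. This gives the complete Gauss--Kuzmin expansion, the growth rate of
every finite moment of the denominators, and their large deviations. The $j$-th
root of the $j$-th eigenvalue of a double step always tends to
$e^{-2\pi/\sqrt3}$. For $a=a'=b=1$, the Taylor coefficients of the moment growth
rate are rational combinations of multiple zeta values divided by powers of
$\zeta(2)$, and we find the variance in the central limit theorem in closed form.
For the fraction on complex Hermitian matrices of any size, we obtain the
expansion for functions of the eigenvalues and the growth rate of the moments of
the determinant. On real symmetric matrices we only reach the first principal
minor.

\medskip\noindent{\it Keywords:} Beta-hypergeometric distribution, random
continued fraction, transfer operator, generalized Lyapunov exponent, multiple
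zeta values, Hermitian matrices.}

\section{Introduction}

For $a,b>0$, the beta distribution of the second kind is
$$\beta^{(2)}_{b,a}(dw)=\frac{1}{B(a,b)}\,w^{b-1}(1+w)^{-a-b}\,{\bf 1}_{(0,\infty)}(w)\,dw.$$
Fix $a,a',b>0$ and take independent random variables $W_1,W_2,\ldots$, with
$W_n\sim\beta^{(2)}_{b,a'}$ for odd $n$ and $W_n\sim\beta^{(2)}_{b,a}$ for even
$n$. Starting from $X_0=x\in(0,1]$, define
\begin{equation}\label{chain}
X_n=\frac1{1+W_nX_{n-1}},\qquad Z_n=\frac1{X_1\cdots X_n}.
\end{equation}
Thus $X_n$ is a continued fraction of length $n$, and $Z_n$ is its denominator:
$Z_n=Z_{n-1}+W_nZ_{n-2}$, with $Z_{-1}=x$ and $Z_0=1$. Asci, Letac and Piccioni
\cite{ALP} proved that $X_{2n}$ converges in law to the beta-hypergeometric
distribution
\begin{equation}\label{mu}
\mu_{a,a',b}(dy)=\frac{y^{a-1}(1-y)^{b-1}\,{}_2F_1(a,b;a+a';y)}
{B(a,b)\,{}_3F_2(a,a,b;a+b,a+a';1)}\,{\bf 1}_{(0,1)}(y)\,dy .
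\end{equation}
Letac and Piccioni \cite{LP} enlarged this family, and Hassairi, Masmoudi and
Regaig \cite{HMR} introduced a version of the fraction on symmetric matrices.
These papers continue a search for explicit stationary laws which goes back to
Dyson \cite{Dy} (see \cite{LS,CL,MTW}).

The stationary law gives the almost sure growth rate of $Z_n$, but it leaves two
classical questions open. The first is the Gauss--Kuzmin problem, which asks how
the law of $X_n$ approaches its limit. For ordinary continued fractions, the
eigenvalues that govern this approach are studied by numerical and asymptotic
methods \cite{Wi,Al,Po}. The second question concerns the fluctuations of $Z_n$,
which are encoded in the generalized Lyapunov exponent
\begin{equation}\label{Ldef}
L(s)=\lim_{n\to\infty}\frac1n\log E(Z_n^s).
\end{equation}
For a product of random matrices, such an exponent reduces to a finite eigenvalue
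problem at suitable integers $s$, and it is seldom known elsewhere. The closest
results are due to Comtet, Texier and Tourigny. They computed the variance for
models in which the transfer operator itself reduces to a second order
differential or difference operator \cite{CTT1}, and they found a secular equation
for Cauchy disorder \cite{CTT2}; see also \cite{To} for continuum limits. For the
Jacobi matrices of the Toda chain there is a variational formula \cite{GM}. To our
knowledge, neither question has been answered for the fraction (\ref{chain}).

In this paper we answer both. For $s<\min(a,a')$, which is exactly the range in
which the moments are finite, and for bounded $f$, we prove an expansion
$$E\big(Z_{2n}^s\,f(X_{2n})\big)=\sum_{j\ge0}\Lambda_j^n\,f_j(x)\int_0^1f(y)h_j(y)\,dy .$$
Here $\Lambda_j$, $f_j$ and $h_j$ are explicit series evaluated at the $j$-th zero
of an explicit entire function. Formula (\ref{mu}) is the first term of the case
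$s=0$. It follows that $L=\frac12\log\Lambda_0$. We also prove that
$\Lambda_j^{1/j}\to e^{-2\pi/\sqrt3}$ for all values of the parameters. The
solution is explicit enough to produce closed forms. For instance, when
$a=a'=b=1$, that is when $1/(1+W_n)$ is uniform, the asymptotic variance of
$n^{-1/2}\log Z_n$ is
\begin{equation}\label{var}
\sigma^2=\frac{50}{21}\,\zeta(2)+3\,\frac{\zeta(3)^2}{\zeta(2)^2}
-18\,\frac{\zeta(3)\zeta(5)}{\zeta(2)^3}=0.4777\ldots
\end{equation}

The main step is to show that a discrete form of the transfer operator commutes
with a birth and death operator. The reversible measure of the latter consists,
for $s=0$, of the terms of the series ${}_3F_2$ in (\ref{mu}). Diagonalization
through a commuting operator is the method of Slepian and Pollak \cite{SP}; it has
been applied to the Hilbert and Pascal matrices in \cite{Gr,CZ}. The form of our
operator was suggested by the cubic conserved charge of the three-site $SL(2)$
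spin chain \cite{BDKM}, a theory which the proofs do not use. The ordering of the
eigenvalues follows the method of Gantmacher and Krein \cite{GK}.

Section 2 introduces the birth and death operator and establishes its properties.
Section 3 contains the main results. In Section 4 we apply them to the complex
Hermitian form of the fraction of \cite{HMR}, where the first $r$ scalar
eigenvalues determine the moments of the determinant in size $r$.

\section{A birth and death operator}

Throughout, $s<\min(a,a')$ is real unless otherwise stated, $\N=\{0,1,\ldots\}$,
$(a)_n=\Gamma(a+n)/\Gamma(a)$, and
$$p=a-s,\qquad p'=a'-s,\qquad \nu=a+a'-s=a+p'=a'+p,\qquad c=b+\nu .$$
These four numbers are positive. A prime on any object means that $a$ and $a'$ are
exchanged; it never denotes a derivative.

Let $\mathcal B$ be the space of bounded Borel functions on $(0,1]$. The transfer
operator is
$$Tf(x)=E\Big((1+Wx)^s f\Big(\frac1{1+Wx}\Big)\Big),\qquad W\sim\beta^{(2)}_{b,a},$$
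so that $E(Z_{2n}^sf(X_{2n}))=(T'T)^nf(x)$. The substitution $y=1/(1+wx)$ gives
\begin{equation}\label{T}
Tf(x)=\frac{x^a}{B(a,b)}\int_0^1\frac{y^{p-1}(1-y)^{b-1}}{(1-y(1-x))^{a+b}}\,f(y)\,dy .
\end{equation}
Expanding the denominator by the binomial series, we get $T=PJ$, where
$$Pu(x)=\sum_{n\ge0}\frac{(a)_n}{n!}x^a(1-x)^nu_n,\qquad
(Jf)_n=\frac1{B(a+n,b)}\int_0^1y^{p+n-1}(1-y)^{b-1}f(y)\,dy .$$
The operator $P:\ell^\infty\to\mathcal B$ is positive and $P1=1$. The operator
$J:\mathcal B\to\ell^\infty$ is positive, and it is bounded since $(J1)_n\to1$.
We shall work with $K=JP'$ and $K'=J'P$. Put
$$w_n=\frac{(a)_n^2\,(b)_n}{n!\,(a+b)_n(\nu)_n},\qquad
k_{nm}=\frac{(a+b)_n(\nu)_n}{(a)_n}\cdot\frac1{(c)_{n+m}}\cdot
\frac{(a'+b)_m(\nu)_m}{(a')_m}.$$
A beta integral shows that
\begin{equation}\label{K}
(Kv)_n=\frac{B(\nu,b)}{B(a,b)}\sum_{m\ge0}k_{nm}\,w'_m\,v_m .
\end{equation}
By Stirling's formula $w_n\asymp n^{-1-p'}$, so that $w$ is a finite measure on
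$\N$. We write $\langle u,v\rangle=\sum w_nu_nv_n$ and $\|u\|$ for the norm of
$\ell^2(w)$. Since $k'_{mn}=k_{nm}$, the operator $K'$ is a positive multiple of
the adjoint of $K:\ell^2(w')\to\ell^2(w)$. We call a sequence $u$ \emph{regular}
if $u_{n+1}-u_n=O(n^{-2})$.

\begin{prop}\label{kernel}
The kernel $k$ is bounded, and $\sup_m|k_{n+1,m}-k_{nm}|=O(n^{-2})$. Hence $K$ is
Hilbert--Schmidt, and it is bounded from $\ell^2(w')$ to $\ell^\infty$. For
$v\in\ell^2(w')$, the sequence $Kv$ is regular and tends to $v_0$.
\end{prop}

\begin{proof}
Stirling's formula gives $k_{n0}\to B(a,b)/B(\nu,b)$. Moreover
$$\frac{k_{n,m+1}}{k_{nm}}=\frac{(m+a'+b)(m+\nu)}{(m+a')(c+n+m)} .$$
Thus $k_{n1}=O(1/n)$, and there is a constant $C$ such that
$$\frac{(m+1)k_{n,m+1}}{m\,k_{nm}}\le\frac{m+C}{m+n}\qquad (m\ge1).$$
For $n\ge C$ we conclude that $\sup_{m\ge1}mk_{nm}=k_{n1}=O(1/n)$. So $k$ is
bounded for $n\ge C$. By symmetry it is bounded for large $m$, and therefore
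everywhere. Next,
\begin{equation}\label{up}
\frac{k_{n+1,m}}{k_{nm}}-1=\frac{bp'-m(n+a)}{(n+a)(c+n+m)},
\end{equation}
which gives the estimate on the differences. The assertions on $K$ follow from
these bounds and (\ref{K}), because $w$ and $w'$ are finite and $w'_0=1$.
\end{proof}

We now introduce the birth and death operator. For $n\ge0$, let
$$\alpha_n=(n+a)(n+b)(n+p),\qquad \kappa_n=w_n\alpha_n\asymp n^{2-p'}.$$
Let $\delta_0=V_0=0$ and, for $n\ge1$,
$$\delta_n=\frac{\kappa_{n-1}}{w_n}=\frac{n(n+a+b-1)(n+p-1)(n+\nu-1)}{n+a-1}>0,
\qquad V_n=\frac{s\,b\,p'\,n}{n+a-1}.$$
The sequence $V$ is bounded. We set
$$(\cL u)_n=\alpha_n(u_{n+1}-u_n)+\delta_n(u_{n-1}-u_n)-V_nu_n .$$
All our results rest on the following identity.

\begin{prop}\label{key}
The operator $\cL$ acting on the index $n$ and the operator $\cL'$ acting on the
index $m$ have the same effect on $k_{nm}$.
\end{prop}

\begin{proof}
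Write $N=c+n+m$ and $t=n+a-1$. By (\ref{up}), the birth term of
$(\cL k)_{nm}/k_{nm}$ is $(n+b)(n+p)(bp'-m(n+a))/N$. For $n\ge1$, formula
(\ref{up}) at $n-1$ gives
$$\frac{k_{n-1,m}}{k_{nm}}-1=\frac{mt-bp'}{(n+a+b-1)(n+\nu-1)} .$$
As $n+p-1=t-s$, the death term and the potential add up to
$$\frac nt\big((t-s)(mt-bp')-sbp'\big)=nm(n+p-1)-nbp',$$
and the right hand side is also correct for $n=0$. Hence
$$\frac{(\cL k)_{nm}}{k_{nm}}
=(n+p)\,\frac{(n+b)(bp'-m(n+a))+(nm-bp')N}{N}-nm+bpp'.$$
Since $N=(n+b)+(m+\nu)$ and $\nu=a+p'$, the numerator equals
$$-am(n+b)+(nm-bp')(m+\nu)=(m+p')(nm-b\nu).$$
Therefore
$$\frac{(\cL k)_{nm}}{k_{nm}}=\frac{(n+p)(m+p')(nm-b\nu)}{c+n+m}-nm+bpp'.$$
This expression is invariant under the exchange of $(n,a)$ and $(m,a')$.
\end{proof}

\begin{definition}
For $q\in\mathbb C$ and $n\in\N$, let
\begin{align}
U_n(q)&=1+\sum_{d\ge1}\ \sum_{n\le l_1<m_1\le l_2<m_2\le\cdots\le l_d<m_d}\
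\prod_{i=1}^d\frac{w_{m_i}(V_{m_i}-q)}{\kappa_{l_i}},\label{U}\\
F(q)&=\sum_{n\ge0}w_n(q-V_n)\,U_n(q).\label{F}
\end{align}
\end{definition}

The $d$-th term of (\ref{U}) is at most $(\|V-q\|_\infty S_n)^d/d!$ in modulus,
where
$$S_n=\sum_{l\ge n}|\kappa_l|^{-1}\sum_{m>l}|w_m|=O(1/n).$$
These bounds hold locally uniformly for complex $s$ with
$\mathrm{Re}\,s<\min(a,a')$. Thus $U_n$ and $F$ are entire in $q$ and jointly
analytic in $(q,s)$, and $U_n=1+O(1/n)$ locally uniformly. Separating the indices
$l_1,m_1$ in (\ref{U}), we find
\begin{equation}\label{flux}
\kappa_n(U_{n+1}-U_n)=\sum_{m>n}w_m(q-V_m)U_m=O(n^{-p'}).
\end{equation}
Hence $U(q)$ is regular, and taking differences in (\ref{flux}) gives
\begin{equation}\label{eq}
\big((\cL+q)U(q)\big)_n=F(q)\,{\bf 1}_{\{n=0\}} .
\end{equation}
We shall also use Green's formula
\begin{equation}\label{green}
\sum_{n\le M}w_n\big(v_n(\cL u)_n-u_n(\cL v)_n\big)
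=\kappa_M\big(v_M(u_{M+1}-u_M)-u_M(v_{M+1}-v_M)\big).
\end{equation}
Its right hand side, the Wronskian, tends to $0$ when $u$ and $v$ are regular. It
is constant when $(\cL+q)u$ and $(\cL+q)v$ vanish for $n\ge1$. Consequently,
\emph{a regular solution of $(\cL+q)u=0$ is equal to $(\lim u_n)\,U(q)$.}

\begin{prop}\label{sturm}
The zeros of $F$ are real and simple, and they form a sequence
$q_0<q_1<\cdots$ tending to infinity. We have $U_0(q_j)\ne0$, and the sequences
$U(q_j)$ form an orthogonal basis of $\ell^2(w)$. For each $r\ge1$, the function
$$\Psi(n_1,\ldots,n_r)=\det\big(U_{n_i}(q_{j-1})\big)_{1\le i,j\le r}$$
does not take both signs on the chamber $\{n_1<\cdots<n_r\}$.
\end{prop}

\begin{proof}
Let $\mathcal H$ be the Hilbert space of sequences such that
$\|u\|_{\mathcal H}^2=u_0^2+\sum\kappa_n(u_{n+1}-u_n)^2<\infty$, and let
$R_n=\sum_{l<n}\kappa_l^{-1}=O(n^{p'})$. By the Cauchy--Schwarz inequality,
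$u_n^2\le(1+R_n)\|u\|_{\mathcal H}^2$. Since $\sum w_nR_n=S_0<\infty$, the space
$\mathcal H$ embeds compactly, and densely, in $\ell^2(w)$. The form
$$\mathcal E(u,v)=\sum_n\kappa_n(u_{n+1}-u_n)(v_{n+1}-v_n)+\langle Vu,v\rangle$$
on $\mathcal H$ is closed and bounded below. It therefore has an orthogonal basis
of eigenvectors, with eigenvalues tending to infinity.

Let $u$ be an eigenvector with eigenvalue $q$. Testing against the indicator of a
point gives $(\cL+q)u=0$. Testing against the indicator of $\{m>n\}$ gives
$$\kappa_n(u_{n+1}-u_n)=\sum_{m>n}w_m(q-V_m)u_m\longrightarrow0 .$$
As $u_n=O(n^{p'/2})$, this and (\ref{flux}) show that the Wronskian of $u$ and
$U(q)$ tends to $0$. Hence $u$ is a multiple of $U(q)$, the eigenvalue is simple,
and $F(q)=0$. Call the eigenvalues $q_0<q_1<\cdots$. By (\ref{eq}) and
(\ref{green}),
$$F(q)\,U_0(q_j)=(q-q_j)\,\langle U(q),U(q_j)\rangle\qquad(q\in\mathbb C).$$
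Letting $q\to q_j$, we see that $U_0(q_j)\ne0$ and that $q_j$ is a simple zero. At
any other zero of $F$, the nonzero vector $U(q)$ would be orthogonal to a basis,
which is impossible.

Finally, consider the sum of the forms $\mathcal E$ in each of $r$ variables,
acting on antisymmetric functions on $\N^r$. Its lowest eigenvalue
$q_0+\cdots+q_{r-1}$ is simple, with eigenvector $\Psi$. Let $\widetilde\Psi$ be
the antisymmetric function equal to $|\Psi|$ on the chamber. Two neighbouring
points of $\N^r$ are put in weakly increasing order by a common permutation, so
$\widetilde\Psi$ has the same norm as $\Psi$ and no larger energy. Thus
$\widetilde\Psi=\pm\Psi$.
\end{proof}

\section{Spectrum of the beta continued fraction}

This section gives the solution of the Gauss--Kuzmin problem and its consequences.

\begin{theorem}\label{main}
Let $a,a',b>0$ and $s<\min(a,a')$, and let $q_0<q_1<\cdots$ be the zeros of $F$.
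\begin{enumerate}
\item The nonzero spectrum of $T'T$ on $\mathcal B$ consists of the algebraically
simple eigenvalues
\begin{equation}\label{Lambda}
\Lambda_j=U_0(q_j)\,U'_0(q_j),\qquad\text{and}\qquad \Lambda_0>\Lambda_1>\cdots>0 .
\end{equation}
\item Define
\begin{align*}
f_j(x)&=\frac{x^{a'}}{U'_0(q_j)}\sum_{n\ge0}\frac{(a')_n}{n!}\,U'_n(q_j)\,(1-x)^n,\\
h_j(y)&=\frac{y^{p-1}(1-y)^{b-1}}{B(a,b)\,\|U(q_j)\|^2}
\sum_{n\ge0}\frac{(a)_n(b)_n}{n!\,(\nu)_n}\,U_n(q_j)\,y^n .
\end{align*}
Then, for $f\in\mathcal B$ and $n\ge1$,
\begin{equation}\label{expansion}
E\big(Z_{2n}^sf(X_{2n})\big)=\sum_{j\ge0}\Lambda_j^n\,f_j(x)\int_0^1f(y)h_j(y)\,dy .
\end{equation}
The series converges uniformly in $x\in(0,1]$. The sum of the terms $j\ge N$ is at
most $C\Lambda_N^{n-1}\|f\|_\infty$ in modulus, where $C$ depends only on
$a,a',b,s$.
\item If $a=a'$, the nonzero eigenvalues of $T$ are $\lambda_j=U_0(q_j)$, and
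$(-1)^j\lambda_j>0$.
\end{enumerate}
\end{theorem}

We first determine the action of $K$ on the basis of Proposition \ref{sturm}.

\begin{prop}\label{inter}
The functions $F$ and $F'$ have the same zeros, and
$$KU'(q_j)=U'_0(q_j)\,U(q_j),\qquad K'U(q_j)=U_0(q_j)\,U'(q_j).$$
\end{prop}

\begin{proof}
Suppose that $F'(q)=0$, and put $v=U'(q)$ and $u=Kv$. Then $(\cL'+q)v=0$ and
$v_0\ne0$. For fixed $n$, the sequence $m\mapsto k_{nm}$ is regular, by
Proposition \ref{kernel} with $a$ and $a'$ exchanged. Proposition \ref{key} and
Green's formula for $\cL'$ give
$$\sum_mw'_m(\cL k)_{nm}v_m=\sum_mw'_m(\cL'k)_{nm}v_m=\sum_mw'_mk_{nm}(\cL'v)_m ,$$
that is, $\cL u=-qu$. By Proposition \ref{kernel}, $u$ is regular with limit
$v_0$. Hence $u=v_0U(q)$, and (\ref{eq}) shows that $F(q)=0$. The remaining
assertions follow by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The operator $G=KK'$ on $\ell^2(w)$ is a positive multiple of $KK^*$, so it is
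compact, self-adjoint and nonnegative. By Proposition \ref{inter},
$GU(q_j)=\Lambda_jU(q_j)$. As $\Lambda_j\neq0$, we have $\Lambda_j>0$.

To order the eigenvalues, note that $k_{nm}$ is the product of $B(\nu+n,b+m)$, a
positive function of $n$ and a positive function of $m$. For $n_1<\cdots<n_r$ and
$m_1<\cdots<m_r$, Andr\'eief's identity reads
\begin{equation}\label{andreief}
\det\big(B(\nu+n_i,b+m_j)\big)=\int\limits_{0<y_1<\cdots<y_r<1}
\det\big(y_l^{n_i}\big)\det\big((1-y_l)^{m_j}\big)\prod_{l=1}^ry_l^{\nu-1}(1-y_l)^{b-1}\,dy .
\end{equation}
The two generalized Vandermonde determinants have the strict signs $+1$ and
$(-1)^{r(r-1)/2}$. It follows that $\wedge^rG$ has a strictly positive kernel on
the chamber. By the Perron--Frobenius--Jentzsch theorem, its largest eigenvalue is
simple and has a strictly positive eigenvector. By Proposition \ref{sturm}, the
eigenvector $\Psi$ is not orthogonal to this one, so it is a multiple of it. In
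particular \emph{$\Psi$ has a strict constant sign on the chamber}, and
$$\Lambda_0\cdots\Lambda_{r-2}\Lambda_{r-1}>\Lambda_0\cdots\Lambda_{r-2}\Lambda_r .$$
This proves the inequalities in (\ref{Lambda}).

Now $T'T=(P'K')J$ and $G=J(P'K')$, where $J:\mathcal B\to\ell^2(w)$ and
$P'K':\ell^2(w)\to\mathcal B$ are bounded. So $T'T$ and $G$ have the same nonzero
spectrum with the same multiplicities, which proves 1.

For 2, write $(T'T)^nf=P'K'G^{n-1}Jf$ and expand $Jf$ in the basis $U(q_j)$. The
coefficient is $\langle Jf,U(q_j)\rangle/\|U(q_j)\|^2=\int fh_j$, and Proposition
\ref{inter} gives $P'K'G^{n-1}U(q_j)=\Lambda_j^nf_j$. Uniform convergence and the
bound on the remainder follow from the boundedness of $J$ and $P'K'$.

If $a=a'$, then $KU(q_j)=\lambda_jU(q_j)$, so $Tf_j=\lambda_jf_j$. By 1, $T$ has
no other nonzero eigenvalue. Applying $\wedge^rK$ to $\Psi$ and using
(\ref{andreief}), we get $(-1)^{r(r-1)/2}\lambda_0\cdots\lambda_{r-1}>0$ for every
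$r$, which proves 3.
\end{proof}

\begin{remark}
For $s=0$ we have $V=0$, $q_0=0$ and $U(0)=U'(0)=1$. Thus $\Lambda_0=1$, $f_0=1$,
and $h_0$ is the density (\ref{mu}), with its normalizing constant. The total
variation distance between the law of $X_{2n}$ and $\mu_{a,a',b}$ is
$O(\Lambda_1^n)$. This order is attained at $x=1$, because $f_1(1)=1$.
\end{remark}

We turn to the growth of the denominators.

\begin{theorem}\label{moments}
Let $a,a',b>0$ and $x\in(0,1]$. For $s<\min(a,a')$, the limit (\ref{Ldef}) exists,
is real analytic in $s$, and equals
$$L(s)=\tfrac12\log\big(U_0(q_0)\,U'_0(q_0)\big),$$
where $q_0=q_0(s)$ is the smallest zero of $F$. For the other real $s$,
$L(s)=+\infty$. The variables $n^{-1}\log Z_n$ satisfy the large deviation
principle with rate function $\sup_s(st-L(s))$, and
$n^{-1/2}(\log Z_n-nL^{(1)}(0))$ converges in law to $N(0,L^{(2)}(0))$.
\end{theorem}

\begin{proof}
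The sequence $U'(q_0)$ has a strict constant sign and tends to $1$. Hence
$m(s)=\inf f_0/\sup f_0$ is positive. Since $T'T$ preserves positivity,
\begin{equation}\label{sandwich}
m(s)\,\Lambda_0^n\le E(Z_{2n}^s)\le\Lambda_0^n/m(s).
\end{equation}
The sequence $Z_n$ is nondecreasing, so the formula for $L$ follows.

By the implicit function theorem, the simple zero $q_0(s)$ continues analytically
to nearby values of $s$. Along this continuation $U$ and $U'$ vary continuously in
$\ell^\infty$, so they remain positive for real $s$. By orthogonality, the
continued zero is then still the smallest one. Thus $L$ is analytic, and
$m(s)\to m(0)=1$ as $s\to0$. Taking $s=t/\sqrt{2n}$ in (\ref{sandwich}) gives the
convergence of the Laplace transforms. This proves the central limit theorem along
even indices, and monotonicity gives it along odd ones.

For $s\ge\min(a,a')$ and $n\geq 2$, the bound $Z_n\ge xW_1+W_2$ gives
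$E(Z_n^s)=\infty$. For $s>0$, the bound $Z_n\ge W_nZ_{n-2}$ gives
$2L(s)\ge\log\max(E(W_1^s),E(W_2^s))$, which tends to infinity as
$s\uparrow\min(a,a')$. So the convex function $L$ is lower semicontinuous,
essentially smooth and finite near $0$. The G\"artner--Ellis theorem
\cite[Theorem 2.3.6]{DZ} applies.
\end{proof}

All the derivatives $L^{(k)}(0)$ can now be obtained by implicit differentiation
of (\ref{U}) and (\ref{F}). We carry this out in the uniform case. Recall the
multiple zeta values
$$\zeta(k_1,\ldots,k_d)=\sum_{n_1>\cdots>n_d\ge1}n_1^{-k_1}\cdots n_d^{-k_d},\qquad k_1\ge2 .$$
Let $\mathcal Z_k$ be the rational span of those of weight $k_1+\cdots+k_d=k$, with
$\mathcal Z_0=\mathbb Q$. Multiplying the series shows that
$\mathcal Z_k\mathcal Z_l\subset\mathcal Z_{k+l}$.

\begin{theorem}\label{mzv}
Let $a=a'=b=1$. Then $\zeta(2)^{2k-1}L^{(k)}(0)\in\mathcal Z_{5k-2}$ for every
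$k\ge1$. Moreover $L^{(1)}(0)=\zeta(3)/\zeta(2)$, and $L^{(2)}(0)$ is the number
$\sigma^2$ of (\ref{var}).
\end{theorem}

\begin{proof}
Put $g_{l,m}=\prod_{j=l}^m(1-s/j)^{-1}$. For $l,m\ge1$ we have
$$w_{m-1}=(1-s)\,g_{1,m}/m^2,\qquad \kappa_{l-1}=(1-s)\,l\,g_{1,l-1},\qquad V_m=s(1-s).$$
With $\tau=s(1-s)-q$, formulas (\ref{U}) and (\ref{F}) become $U_0=A$ and
$F=(1-s)(sA-\tau\widehat A)$, where
\begin{align*}
A&=1+\sum_{d\ge1}\tau^d\sum_{1\le l_1<m_1\le\cdots\le l_d<m_d}\
\prod_{i=1}^d\frac{g_{l_i,m_i}}{l_im_i^2},\\
\widehat A&=\sum_{d\ge0}\tau^d\sum_{1\le m_0\le l_1<m_1\le\cdots\le l_d<m_d}
\frac{g_{1,m_0}}{m_0^2}\prod_{i=1}^d\frac{g_{l_i,m_i}}{l_im_i^2}.
\end{align*}
Thus $L=\log A$, where $\tau(s)$ is the solution of $sA=\tau\widehat A$ that
vanishes at $s=0$.

The $g_{l,m}$ have nonnegative Taylor coefficients, so we may expand term by term.
Each power of $s$ introduces one more index $j$, with a factor $1/j$. Splitting the
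sums according to the order of the indices, we see that the coefficient of
$\tau^ds^i$ lies in $\mathcal Z_{3d+i}$ for $A$ and in $\mathcal Z_{3d+i+2}$ for
$\widehat A$. Substitute $s=\zeta(2)^2S$ and $\tau=\zeta(2)Y$. The series $A$ and
$\widehat A/\zeta(2)$ have constant term $1$. For $d+i\ge1$, their coefficients of
$Y^dS^i$ lie in $\zeta(2)\mathcal Z_{5(d+i)-2}$ and $\mathcal Z_{5(d+i)}$
respectively. The equation becomes $Y=SA/(\widehat A/\zeta(2))$. By induction, the
coefficient of $S^k$ in $Y$ lies in $\mathcal Z_{5k-5}$. The coefficient of $S^k$
in $A$, and then in $\log A$, lies in $\zeta(2)\mathcal Z_{5k-2}$. This is the first
assertion.

The first terms are
\begin{align*}
A&=1+\zeta(2,1)\tau+\big(\zeta(2,2)+\zeta(2,1,1)+\zeta(3,1)\big)\tau s
+\big(\zeta(2,1,2,1)+\zeta(2,3,1)\big)\tau^2+\cdots,\\
\widehat A&=\zeta(2)+\big(\zeta(2,1)+\zeta(3)\big)s+\big(\zeta(2,1,2)+\zeta(2,3)\big)\tau+\cdots .
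\end{align*}
Write $\zeta_k=\zeta(k)$. We use the known evaluations (see \cite{BBV})
\begin{gather*}
\zeta(2,1)=\zeta_3,\qquad \zeta(2,2)+\zeta(3,1)=\zeta(2,1,1)=\zeta_4,\qquad
\zeta(2,1,2)=\zeta(2,3)=\tfrac92\zeta_5-2\zeta_2\zeta_3,\\
\zeta(2,1,2,1)=\tfrac12(\zeta_3^2-\zeta_6),\qquad
\zeta(2,3,1)=\tfrac{53}{24}\zeta_6-\tfrac32\zeta_3^2 .
\end{gather*}
The equation $sA=\tau\widehat A$ gives
$\tau=s/\zeta_2+(3\zeta_3/\zeta_2^2-9\zeta_5/\zeta_2^3)s^2+O(s^3)$, and then
$$A=1+\frac{\zeta_3}{\zeta_2}\,s+\Big(\frac{2\zeta_3^2}{\zeta_2^2}
-\frac{9\zeta_3\zeta_5}{\zeta_2^3}+\frac{2\zeta_4}{\zeta_2}
+\frac{41\zeta_6}{24\zeta_2^2}\Big)s^2+O(s^3).$$
Taking the logarithm and using $\zeta_4=\frac25\zeta_2^2$ and
$\zeta_6=\frac8{35}\zeta_2^3$, we obtain (\ref{var}).
\end{proof}

In the next example the whole spectrum is elementary. The operator $\cL$ is then a
cubic birth and death generator whose link with the Dixon elliptic functions is
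known \cite{GLV,CF}; the change of variable in the proof comes from that link.

\begin{theorem}\label{third}
Let $a=a'=\frac13$, $b=\frac23$ and $s=0$. Let $0=t_0<t_1<\cdots$ be the
nonnegative roots of $2\sin(\frac{\sqrt3}2t+\frac\pi6)=e^{-3t/2}$. Then
$$\lambda_j=\frac3{e^{-t_j}+2e^{t_j/2}\cos(\frac{\sqrt3}2t_j)},\qquad\text{and}\qquad
\lambda_j\sim(-1)^j\sqrt3\,e^{-\pi(j-1/6)/\sqrt3}\quad(j\to\infty).$$
\end{theorem}

\begin{proof}
Here $\alpha_n=(n+\frac13)^2(n+\frac23)$, $\delta_n=n^2(n-\frac13)$ and $V=0$, so
all the $q_j$ are nonnegative. Put $\xi=1-x$ and
$$z=\int_x^1(y(1-y))^{-2/3}dy\in[0,\omega),\qquad \omega=B(\tfrac13,\tfrac13).$$
Then $\partial_z(x^\lambda\xi^\mu)=x^{\lambda-1/3}\xi^{\mu-1/3}(\mu x-\lambda\xi)$.
Applying this three times to $e_n=\frac{(1/3)_n}{n!}x^{1/3}\xi^n$, with $e_{-1}=0$,
gives
$$\partial_z^3e_n=\alpha_{n-1}e_{n-1}-(\alpha_n+\delta_n)e_n+\delta_{n+1}e_{n+1}.$$
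Hence $\partial_z^3Pu=P\cL u$ for every bounded $u$.

Fix $q\ge0$, and let $u$ solve $(\cL+q)u=0$ with $u_0=1$. By (\ref{eq}) and
(\ref{green}), $\kappa_n(u_nU_{n+1}-u_{n+1}U_n)=F(q)$. Divide by
$\kappa_nU_nU_{n+1}$, which is a positive constant times $n^{5/3}(1+O(1/n))$, and
sum from a large $n$ to infinity. We obtain
$$u_n=u_\infty+C_1F(q)\,n^{-2/3}+O(1/n),\qquad C_1>0 .$$
The function $f=Pu$ satisfies $\partial_z^3f=-qf$ and $f=1+O(z^3)$ near $z=0$.
Therefore $f=\Phi(q^{1/3}z)$, where
$\Phi(t)=\frac13(e^{-t}+2e^{t/2}\cos(\frac{\sqrt3}2t))$.

On the other hand, $f=u_\infty+x^{1/3}\sum g_n(1-x)^n$, with
$g_n=C_2F(q)n^{-4/3}+O(n^{-5/3})$ and $C_2>0$. As $x\to0$, comparison with an
integral gives $\sum_{n\geq1} n^{-4/3}(1-(1-x)^n)\sim3\Gamma(\frac23)x^{1/3}$, while
the same sum with $n^{-5/3}$ is $O(x^{2/3})$. Thus
$$f=u_\infty+x^{1/3}\sum_ng_n-C_3F(q)\,x^{2/3}+o(x^{2/3}),\qquad C_3>0.$$
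Since $\omega-z=3x^{1/3}+O(x^{4/3})$, we can compare this with the Taylor expansion
of $f$ at $z=\omega$. With $t=q^{1/3}\omega$, we find that $u_\infty=\Phi(t)$, and
that $F(q)=0$ if and only if $\Phi^{(2)}(t)=0$ (both hold for $q=0$). The last
equation is $2e^{3t/2}\sin(\frac{\sqrt3}2t+\frac\pi6)=1$. At a root, $u=u_\infty U$,
so $U_0=1/\Phi(t)$. This is the formula for $\lambda_j$.

The left hand side of the last equation starts from $1$ and increases at first. Its
critical points are given by $\frac{\sqrt3}2t=j\pi-\frac\pi3$, $j\ge1$, and its
values there are $(-1)^{j+1}e^{3t/2}$. There is therefore exactly one root between
two consecutive critical points, and
$t_j=\frac{2\pi}{\sqrt3}(j-\frac16)+o(1)$. The asymptotic formula follows.
\end{proof}

The exponential rate found in this example does not depend on the parameters.

\begin{theorem}\label{rate}
For all $a,a',b>0$ and $s<\min(a,a')$,
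$$\lim_{j\to\infty}\Lambda_j^{1/j}=e^{-2\pi/\sqrt3}.$$
\end{theorem}

\begin{proof}
Let $\rho=\pi/\sqrt3$. Say that a compact matrix $M$ on $\ell^2$, with singular
values $\sigma_0(M)\ge\sigma_1(M)\ge\cdots$, has property (R) if
$j^{-1}\log\sigma_j(M)\to-\rho$. Since the singular values are monotone, (R) is
equivalent to $r^{-2}\log\|\wedge^rM\|\to-\rho/2$. The upper and lower limits of
$j^{-1}\log\sigma_j$ do not change if we delete finitely many rows and columns, or
if we multiply by diagonal matrices bounded above and below.

The numbers $\sqrt{\Lambda_j}$ are proportional to the singular values of
$(\sqrt{w_n}\,k_{nm}\sqrt{w'_m})$. By Stirling's formula, the theorem is therefore
equivalent to (R) for
$$M_\ell=\big(n^{\epsilon_1}\,B(\nu+n,b+m)\,m^{\epsilon_2}\big)_{n,m\ge\ell},$$
for certain real $\epsilon_1,\epsilon_2$ and any integer $\ell\ge1$.

We first remove the powers. Let $M^0_\ell$ be the same matrix with
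$\epsilon_1=\epsilon_2=0$, let $\chi=|\epsilon_1|+|\epsilon_2|+1$, and take
$\ell>\chi$. For $n,m\ge\ell$ we have $B(\nu+n,b+m)\le C_\ell\max(n,m)^{-\ell}$. So,
in both matrices, the entries with $\max(n,m)>N$ have Hilbert--Schmidt norm
$O(N^{\chi-\ell})$. On the remaining block, the powers change the singular values by
a factor of at most $N^\chi$. Hence
$$\sigma_j(M_\ell)\le N^\chi\sigma_j(M^0_\ell)+O(N^{\chi-\ell}),$$
and the same inequality holds with the two matrices exchanged. Given $\eta>0$, choose
$N=e^{\eta j}$ and $\ell>\chi+2\rho/\eta$. If one matrix has property (R), then for
the other the upper and lower limits of $j^{-1}\log\sigma_j$ are within $\chi\eta$ of
$-\rho$. These limits do not depend on $\ell$, and $\eta$ is arbitrary. Thus
$M_\ell$ has property (R) if and only if $M^0_\ell$ has.

For $u,v>1$, let $H(u,v)$ be the Hilbert--Schmidt matrix $(B(u+n,v+m))_{n,m\ge0}$,
so that $M^0_\ell=H(\nu+\ell,b+\ell)$. By Theorem \ref{third} and the preceding step,
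$H(\frac23+i,\frac23+i)$ has property (R) for all integers $i\ge1$. By
(\ref{andreief}), the entries of $\wedge^rH(u,v)$ have a common sign, and their
moduli decrease in $u$ and in $v$. So $\|\wedge^rH(u,v)\|$ decreases in $u$ and in
$v$. For $\ell\ge2$, the norm $\|\wedge^rM^0_\ell\|$ therefore lies between the
corresponding norms for $H(\frac53,\frac53)$ and for $H(\frac23+i,\frac23+i)$ with
$i$ large. Hence $M^0_\ell$ has property (R).
\end{proof}

\section{Matrix variate continued fraction}

Let $\Omega$ be the cone of positive definite complex Hermitian $r\times r$
matrices, with identity $e$ and determinant $\Delta$. If $y=tt^*$ is the Cholesky
decomposition of $y\in\Omega$, we write $\pi(y)(x)=txt^*$, as in \cite{HMR}. For
$a,b>r-1$, the distribution $\beta^{(2)}_{b,a}$ on $\Omega$ has a density
proportional to $\Delta(w)^{b-r}\Delta(e+w)^{-a-b}$. Take independent matrices $W_n$
whose distributions alternate as in (\ref{chain}). Given $0<x\le e$, set $Z_{-1}=x$,
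$Z_0=e$ and
$$Z_n=Z_{n-1}+\pi(Z_{n-2})(W_n),\qquad X_n=\pi^{-1}(Z_n)(Z_{n-1}).$$
Since the triangular matrices form a group,
$$X_n=\pi^{-1}\big(e+\pi(X_{n-1})(W_n)\big)(e),$$
which is the recursion of \cite{HMR}. The matrix $X_n$ has the same eigenvalues as
$(e+\pi(X_{n-1})(W_n))^{-1}$, and we only consider functions of these eigenvalues.
We write $x_1,\ldots,x_r$ for the eigenvalues of $x$, and
$D(x)=\prod_{i<j}(x_j-x_i)$. Quotients by $D$ are extended by continuity.

\begin{theorem}\label{matrix}
Let $a,a',b>r-1$ and $s<\min(a,a')-r+1$. Let $\Lambda_j,f_j,h_j$ be given by Theorem
\ref{main} for the parameters $(a,a',b-r+1,s+r-1)$, and let
$$\theta=\prod_{j=1}^{r-1}\frac{(a-j)_j\,(a'-j)_j}{(b-r+1)_j^2}.$$
Then, for $n\ge1$ and every bounded symmetric Borel function $f$ of the eigenvalues,
$$E\big(\Delta(Z_{2n})^sf(X_{2n})\big)=\sum_{I}\Big(\theta\prod_{j\in I}\Lambda_j\Big)^n\,
\frac{\det(f_j(x_i))}{D(x)}\int\limits_{0<y_1<\cdots<y_r<1}f(y)D(y)\det(h_j(y_i))\,dy ,$$
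where $I$ runs over the subsets of $\N$ with $r$ elements, and $j\in I$ in the
determinants. Moreover
$$\lim_{n\to\infty}\frac1n\log E\big(\Delta(Z_n)^s\big)
=\frac12\log\big(\theta\,\Lambda_0\Lambda_1\cdots\Lambda_{r-1}\big).$$
\end{theorem}

\begin{proof}
All the scalar objects below have the shifted parameters. If
$W\sim\beta^{(2)}_{b,a}$, then $u=\pi(x)(W)$ has density
$\Delta(x)^a\Delta(u)^{b-r}\Delta(x+u)^{-a-b}$, up to a constant independent of $x$.
Put $y=(e+u)^{-1}$, so that $du=\Delta(y)^{-2r}dy$. The operator of one step becomes
$$\mathbf Tf(x)=C\,\Delta(x)^a\int_{\Omega\cap(e-\Omega)}
\frac{\Delta(y)^{a-s-r}\Delta(e-y)^{b-r}}{\Delta(e-y(e-x))^{a+b}}\,f(y)\,dy .$$
The function $\mathbf Tf$ is continuous and unitarily invariant. It is bounded
because $1\le\Delta(e+u)\le\Delta(e+W)$. We use the formula of Gross and Richards
\cite{GR}: for $\gamma>r-1$ and $0\le y,\xi<e$,
$$\int_{U(r)}\Delta(e-vyv^*\xi)^{-\gamma}dv
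=C_\gamma\,\frac{\det\big((1-y_i\xi_j)^{-(\gamma-r+1)}\big)}{D(y)D(\xi)},\qquad C_\gamma>0 .$$
Together with Weyl's integration formula and (\ref{T}), it gives
$$D\cdot\mathbf Tf=C_a\,T^{\otimes r}(Df),$$
with a constant $C_a$ that does not depend on $s$ or $f$.

To find $C_a$, take $s=0$ and $f=1$, so that $\mathbf T1=1$. For $0\le j<r$, the
operator $T$ then sends $x^{r-1-j}$ to $E((1+Wx)^j)$, where $W$ is a scalar
$\beta^{(2)}_{b-r+1,a}$ variable. This polynomial has degree $j$ and leading
coefficient $(b-r+1)_j/(a-j)_j$. Hence
$$C_a=(-1)^{r(r-1)/2}\prod_{j=1}^{r-1}\frac{(a-j)_j}{(b-r+1)_j},\qquad C_aC_{a'}=\theta .$$
It follows that
$$D(x)\,E\big(\Delta(Z_{2n})^sf(X_{2n})\big)=\theta^n\,\big(P'K'G^{n-1}J\big)^{\otimes r}(Df)(x).$$

Expand the antisymmetric vector $J^{\otimes r}(Df)$ in the orthogonal basis of
determinants $\det(U_{n_i}(q_j))_{j\in I}$. After $(K'G^{n-1})^{\otimes r}$ is
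applied, the series converges uniformly on $\N^r$. For a bounded antisymmetric $v$,
\begin{equation}\label{schur}
\frac{P'^{\otimes r}v(x)}{D(x)}=(-1)^{r(r-1)/2}\Delta(x)^{a'}
\sum_{n_1<\cdots<n_r}v(n_1,\ldots,n_r)\,\frac{\det(\xi_i^{n_j})}{D(\xi)}\prod_{i=1}^r\frac{(a')_{n_i}}{n_i!},
\end{equation}
where $\xi_i=1-x_i\in[0,1)$. The quotients in the sum are Schur polynomials. They are
nonnegative, the first one equals $1$, and they decay geometrically in
$n_1+\cdots+n_r$, locally uniformly in $x$. So (\ref{schur}) is continuous in $v$ for
the uniform norm, even when eigenvalues of $x$ coincide. This proves the expansion. It
also shows that the terms with $I\ne\{0,\ldots,r-1\}$ add up to
$O((\theta\Lambda_0\cdots\Lambda_{r-2}\Lambda_r)^n)$.

It remains to check that the leading term does not vanish when $f=1$. The determinants
$\Psi$ and $\Psi'$ have strict constant signs on the chamber. By Andr\'eief's identity,
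$J^{\otimes r}D$ is positive there, so it is not orthogonal to $\Psi$. Finally,
(\ref{schur}) is nonzero for $v=\Psi'$. This gives the limit along even indices, and
the monotonicity of $\Delta(Z_n)$ gives it along odd ones.
\end{proof}

\begin{remark}
The upper left $k\times k$ block of $\pi(z)(w)$ is $\pi(z_k)(w_k)$, where $z_k$ and
$w_k$ are the corresponding blocks of $z$ and $w$. The block of a $\beta^{(2)}_{b,a}$
matrix has the distribution $\beta^{(2)}_{b,a-r+k}$. Theorem \ref{matrix} in size $k$
therefore also gives the moment growth rate of the $k$-th principal minor of $Z_n$.

On the real symmetric matrices of \cite{HMR}, the same argument shows that
$(Z_n)_{11}$ is the scalar denominator with parameters
$(a-\frac{r-1}2,a'-\frac{r-1}2,b)$, to which Section 3 applies. We do not obtain the
higher minors in the real case, since the proof of Theorem \ref{matrix} uses a
determinantal formula that is specific to the unitary group.
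\end{remark}

\end{document}
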